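\documentclass[10pt,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\Torus}{\mathbb T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\ind}{\mathbf 1}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{A Short Proof of Regional Stochastic Regulation
by Dual-Mode Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

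\begin{abstract}
A short proof is given of the regulation theorem of Guay, Wang, Cao, and
Damjanovic for dual-mode extremum seeking under Brownian process noise. The
theorem applies to smooth input-affine plants whose averaged closed loop has a
regional Lyapunov function with quadratic bounds. For certified initial
states, bounded noise amplitude, and sufficiently large excitation frequency,
it bounds the pre-exit mean-square distance to the optimum and to a noise-free
periodic response, as well as the probability of exit. The original argument
derives a normal form and constructs the periodic response before estimating
the error. Here the order is reversed. The noisy state is compared with any
noise-free solution that stays near the optimum, and their difference, after
an explicit correction, is shown to obey the averaged equation up to a small
perturbation. One elementary estimate for that equation then gives all three
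bounds, and its noise-free case gives the existence and uniqueness of the
periodic response. The decay rate and the uniformity of the constants are
preserved.
\end{abstract}

\section{Introduction}\label{sec:intro}

Extremum seeking uses probing signals and measurements of a cost to optimize a
plant for which no model is available \cite{KrsticWang}. When the probing is
fast and large, its net effect is described by Lie brackets \cite{Durr}, and
the cost can enter the feedback through a bounded cosine
\cite{ScheinkerKrstic}. Dual-mode designs arrange for this net effect to be a
proportional--integral (PI) law, which stabilizes the optimum while finding
the constant input that holds the plant there \cite{GuayAtta}.

Brownian motion appears in Lie-bracket schemes as a tool for sampling and
optimization in \cite{Scheinker,AKP}, and as a disturbance of the plant in the
work of Guay, Wang, Cao, and Damjanovic \cite{GWCD}. The main result of the
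latter, \cite[Theorem~1]{GWCD}, assumes a regional Lyapunov certificate for
the averaged PI dynamics. For bounded noise amplitude $\sigma$ and large
frequency $\omega$, it shows that the pre-exit mean-square error decays to
$O(\sigma^2+\omega^{-1})$ about the optimum and to $O(\sigma^2)$ about a
periodic response. It also bounds the exit probability by terms exponentially
small in $\sigma^{-2}$.

The proof in \cite{GWCD}, which is the only earlier one known to us, has
several stages. The coefficients are cut off and extended to the whole space.
A change of coordinates is inverted, and Taylor expansions give a stochastic
normal form with $C^2$ remainder bounds. The averaged Jacobian is shown to be
Hurwitz, and the periodic response is obtained from a contraction on a space
of periodic functions. Finally, a phase-dependent Lyapunov function is
centered on that response and differentiated twice through the inverse
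coordinates.

This paper proves the same theorem without these constructions. The argument
rests on three observations.
\begin{enumerate}
\item[(i)] A Lyapunov estimate needs only a bound on the perturbation along
each path, and no closed equation in new coordinates. The oscillation can
therefore be subtracted from the state by a map that is never inverted.
\item[(ii)] If one of two solutions is noise-free and stays within
$O(\omega^{-1/2})$ of the optimum, their corrected difference satisfies the
averaged equation up to a small relative error and terms of size $\sigma$.
The reference solution need not be periodic.
\item[(iii)] Comparing such a reference solution with its own shift by one
period shows that it converges to a periodic solution. The periodic response
is thus a consequence of the regulation estimate.
\end{enumerate}

The individual tools have known sources. Centering the certificate on a
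noise-free trajectory is the idea of \cite{GWCD}. The two stopped expectations
in Lemma~\ref{lem:stopped} are computed as in \cite[Lemma~1]{GWCD}, following
\cite{Kushner67,Khasminskii}. Absorbing a small relative perturbation is
standard \cite[Ch.~9]{Khalil}; see \cite{Moldenhauer} for stochastic versions.
The correction in Lemma~\ref{lem:corrector} is of the type used for ordinary
differential equations by Abdelgalil and Poveda \cite{AP}, who invert it to
transform the vector field. It can also be read as the integration by parts of
\cite{KJ,Durr}, or as a perturbed test function \cite{Kushner84}. Obtaining a
periodic solution from the mutual convergence of solutions is classical
\cite{Yoshizawa,Pavlov}. Our contribution is to combine these tools so that
the whole theorem reduces to one estimate. No result of the cited works is
used in the proofs.

Section~\ref{sec:prelim} proves that estimate. Sections~\ref{sec:problem}
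and~\ref{sec:controller} recall the plant and the controller, and
Section~\ref{sec:average} identifies the averaged drift.
Section~\ref{sec:main} proves the theorem, and Section~\ref{sec:conclusion}
concludes.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm,
and $\|\cdot\|_F$ for the Frobenius norm. The mean of a function $v$ over
$\Torus=\R/(2\pi\mathbb Z)$ is $\avg v$. Stochastic equations are of It\^o
type and are driven by a standard $d_B$-dimensional Brownian motion $B$. An
expression multiplied by $\ind_{\{t<\tau\}}$ is zero for $t\ge\tau$. We often
use the fact that a $C^1$ map defined near a compact set is Lipschitz on that
set, whether or not the set is convex.

\subsection{A stopped estimate for perturbed dynamics}

Let $\cO\subset\R^d$ be a bounded open set containing $0$. Let $F$ be a
continuous vector field and $V$ a $C^2$ function, both defined near
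$\overline\cO$, and suppose that, for some $c_1,c_2,c_3>0$ and all $y\in\cO$,
\begin{equation}\label{eq:V}
\begin{gathered}
 c_1|y|^2\le V(y)\le c_2|y|^2,\\
 \nabla V(y)\tp F(y)\le-c_3|y|^2.
\end{gathered}
\end{equation}
Throughout the paper, $\lambda=c_3/(2c_2)$.

\begin{lemma}\label{lem:stopped}
There are $\gamma,c_0,\beta,C_0>0$, depending only on $V,\cO,c_1,c_2,c_3$,
with the following property. Let $\nu\ge0$ and let $\tau$ be a stopping time.
Suppose that a continuous It\^o process $y$, with deterministic $y_0$, stays
in $\cO$ and satisfies
\begin{equation}\label{eq:perturbed}
\begin{gathered}
 \dd y_t=[F(y_t)+\delta_t]\dd t+\Xi_t\dd B_t,\\
 |\delta_t|\le\gamma|y_t|+\nu,\qquad\|\Xi_t\|_F\le\nu
\end{gathered}
\end{equation}
for $t\le\tau$. Then, for all $t\ge0$,
\begin{equation}\label{eq:moment}
 \E[|y_t|^2\ind_{\{t<\tau\}}]
 \le\frac{c_2}{c_1}e^{-\lambda t}|y_0|^2
 +\frac{c_0\nu^2}{c_1\lambda}(1-e^{-\lambda t}).
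\end{equation}
If $\nu>0$, then also
\begin{equation}\label{eq:exponential}
 \E\,e^{\beta V(y_{t\wedge\tau})/\nu^2}
 \le e^{\beta V(y_0)/\nu^2}+C_0t.
\end{equation}
\end{lemma}

\begin{proof}
Since $\nabla V(0)=0$, there is $L>0$ with $|\nabla V(y)|\le L|y|$ and
$\|D^2V(y)\|\le L$ on $\cO$. Take $\gamma=c_3/(4L)$ and $c_0=L^2/c_3+L/2$. By
It\^o's formula and $L\nu|y|\le c_3|y|^2/4+L^2\nu^2/c_3$, the drift of
$V(y_t)$ is at most
\[
 -c_3|y_t|^2+L|y_t|(\gamma|y_t|+\nu)+\tfrac12L\nu^2
 \le-\lambda V(y_t)+c_0\nu^2.
\]
All stochastic integrands in this proof are bounded on finite intervals up to
$\tau$. Hence
\[
 \E[e^{\lambda(t\wedge\tau)}V(y_{t\wedge\tau})]
 \le V(y_0)+c_0\nu^2(e^{\lambda t}-1)/\lambda.
\]
Restricting to $\{t<\tau\}$ and using \eqref{eq:V} gives \eqref{eq:moment}.

For $\nu>0$, the process $\xi_t=V(y_t)/\nu^2$ has drift at most
$c_0-\lambda\xi_t$ and quadratic-variation rate at most $L^2\xi_t/c_1$. With
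$\beta=\lambda c_1/L^2$, the drift of $e^{\beta\xi_t}$ is at most
$\beta e^{\beta\xi_t}(c_0-\lambda\xi_t/2)$. This is negative when
$\xi_t>2c_0/\lambda$, so it never exceeds
$C_0=\beta c_0e^{2\beta c_0/\lambda}$. Integration up to $t\wedge\tau$ gives
\eqref{eq:exponential}.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

The plant of \cite{GWCD} is
\[
\begin{aligned}
 \dd X_t&=[f(X_t)+G(X_t)u_t]\dd t+\sigma\Sigma_0(X_t)\dd B_t,\\
 Y_t&=h(X_t),
\end{aligned}
\]
with state in an open set $D\subset\R^n$, input $u_t\in\R^m$, scalar measured
cost $Y_t$, and noise amplitude $\sigma\ge0$.

\begin{assumption}\label{ass:plant}
The maps $f,G,\Sigma_0,h$ are smooth, and some pair
$(x^\star,u^\star)\in D\times\R^m$ satisfies
$f(x^\star)+G(x^\star)u^\star=0$ and $\nabla h(x^\star)=0$.
\end{assumption}

The state is augmented by an input bias $u_b\in\R^m$. Write $z=\col(x,u_b)$,
$z^\star=\col(x^\star,u^\star)$, and $\ell=G\tp\nabla h$. Symmetric
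positive-definite gains $K_P,K_I$ determine the PI target
\[
 F_T(z)=\begin{bmatrix}f(x)+G(x)(u_b-K_P\ell(x))\\-K_I\ell(x)\end{bmatrix},
\]
which vanishes at $z^\star$.

\begin{definition}[after \cite{GWCD}]\label{def:certificate}
Let $\cO\ni z^\star$ be a bounded open set with
$\overline\cO\subset D\times\R^m$, and let $V$ be $C^2$ near $\overline\cO$.
Put
\[
\begin{aligned}
 \cS_s&=\{z\in\cO:V(z)\le s\},\\
 \cS_s^<&=\{z\in\cO:V(z)<s\}.
\end{aligned}
\]
These data, with constants $c_1,c_2,c_3>0$ and $0<r_0<R_0$, form a
\emph{regional target certificate} for a compact set $\cK$ if
$\cK\subset\cS_{r_0}$, the set $\cS_{R_0}$ is compact, and, on $\cO$,
\[
\begin{gathered}
 c_1|z-z^\star|^2\le V(z)\le c_2|z-z^\star|^2,\\
 \nabla V(z)\tp F_T(z)\le-c_3|z-z^\star|^2.
\end{gathered}
\]
\end{definition}

\begin{assumption}\label{ass:certificate}
The gains $K_P,K_I$, a compact initial set $\cK$, and a regional target
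certificate for $\cK$ are fixed, independently of the excitation frequency.
\end{assumption}

\begin{remark}\label{rem:hypotheses}
The hypotheses of \cite[Theorem~1]{GWCD} imply both assumptions. They also
include $V\in C^4$, $\nabla^2h(x^\star)\succ0$, and full column rank of
$G(x^\star)$, which are not used below.
\end{remark}

\section{Dual-Mode Controller}\label{sec:controller}

Let $\kappa_1,\dots,\kappa_m$ be distinct positive integers, and put
$\theta_t=\theta_0+\omega t$, $C_P=K_P^{1/2}$, and $C_I=K_IK_P^{-1/2}$. The
controller of \cite{GWCD} is
\[
\begin{gathered}
 v_{i,t}=\sqrt{2\kappa_i\omega}\cos(Y_t+\kappa_i\theta_t),\\
 u_t=u_{b,t}+C_Pv_t,\qquad\dd u_{b,t}=C_Iv_t\dd t.
\end{gathered}
\]
Set $\eps=\omega^{-1/2}$, $b=\col(f+Gu_b,0)$, and $S_0=\col(\Sigma_0,0)$. Let
$H_i$ be the $i$th column of $H=\col(GC_P,C_I)$, and let
$\phi_i=h(x)+\kappa_i\theta$. Then $Z_t=\col(X_t,u_{b,t})$ solves
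\begin{equation}\label{eq:loop}
 \dd Z_t=[b(Z_t)+\eps^{-1}a(\theta_t,Z_t)]\dd t+\sigma S_0(Z_t)\dd B_t
\end{equation}
from a deterministic state $z_0$, where
\[
 a(\theta,z)=\sum_i\sqrt{2\kappa_i}\cos\phi_i\,H_i.
\]
A solution with $\sigma=0$ is called \emph{noise-free}. A \emph{periodic
response} is a $C^1$ map $z^\circ$ on $\Torus$ for which
$t\mapsto z^\circ(\theta_t)$ is a noise-free solution. By translation of time,
this property does not depend on $\theta_0$.

For $0<s\le R_0$, let $\tau_s=\inf\{t\ge0:Z_t\notin\cS_s^<\}$. Since
$\cS_{R_0}$ is a compact subset of $\cO$, a solution starting in $\cS_s^<$
exists and stays in $\cS_s$ up to $\tau_s$, and $V(Z_{\tau_s})=s$ whenever
$\tau_s<\infty$.

From now on, fix $\bar\sigma>0$ and take $0\le\sigma\le\bar\sigma$ and
$\eps\le1$. The letter $C$ denotes positive constants that may change from
line to line but never depend on $\omega,\sigma,t,z_0,\theta_0$.

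\section{Averaged Dynamics}\label{sec:average}

The next lemma is the only averaging calculation in the paper. Its right-hand
side is evaluated at the physical state, so it is an exact identity that
requires neither expansion nor inversion.

\begin{lemma}\label{lem:corrector}
Under Assumptions~\ref{ass:plant} and~\ref{ass:certificate}, there are smooth
maps $P_\eps(\theta,z)$ and $N_\eps(\theta,z)$, independent of $\sigma$, that
are bounded and Lipschitz on $\Torus\times\overline\cO$ uniformly in $\eps$,
such that $\Theta(\theta,z)=z+\eps P_\eps(\theta,z)$ satisfies
\begin{equation}\label{eq:identity}
\begin{split}
 \dd\Theta(\theta_t,Z_t)
 ={}&[F_T(Z_t)+\eps N_\eps(\theta_t,Z_t)+\iota_t]\dd t\\
 &+\Xi_t\dd B_t
\end{split}
\end{equation}
along \eqref{eq:loop}, with $|\iota_t|+\|\Xi_t\|_F\le C\sigma$ while
$Z_t\in\overline\cO$.
\end{lemma}

\begin{proof}
The field $U=\sum_i\sqrt{2/\kappa_i}\sin\phi_i\,H_i$ satisfies
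$\partial_\theta U=a$. Since $D_z\phi_i\,H_j=(C_P\ell)_j$,
\[
\begin{split}
 D_zU\,a=\sum_{i,j}2\sqrt{\kappa_j/\kappa_i}\,\cos\phi_j
 \big[&(C_P\ell)_j\cos\phi_i\,H_i\\
 &+\sin\phi_i\,D_zH_i\,H_j\big].
\end{split}
\]
The $\kappa_i$ are distinct positive integers, so the only products with
nonzero mean are the $\cos^2\phi_i$, whose mean is $1/2$. Thus
\[
 \avg{D_zU\,a}=HC_P\ell=\col(GK_P\ell,K_I\ell)=b-F_T.
\]
Consequently,
\[
 W(\theta,z)=\int_0^\theta(D_zU\,a-b+F_T)(s,z)\,\dd s
\]
is periodic in $\theta$. Take $P_\eps=-U+\eps W$, so that
$\Theta=z-\eps U+\eps^2W$. Collecting powers of $\eps$ gives
\[
\begin{split}
 &\eps^{-2}\partial_\theta\Theta+D_z\Theta\,(b+\eps^{-1}a)\\
 &\quad=\eps^{-1}(a-\partial_\theta U)
   +(b-D_zU\,a+\partial_\theta W)+\eps N_\eps\\
 &\quad=F_T+\eps N_\eps,
\end{split}
\]
where $N_\eps=D_zW\,a-D_zU\,b+\eps D_zW\,b$. It\^o's formula now yields
\eqref{eq:identity}, with $\Xi_t=\sigma D_z\Theta\,S_0$ and
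$\iota_t=\frac12\sigma^2\sum_jD_z^2\Theta[S_{0,j},S_{0,j}]$, where $S_{0,j}$
is the $j$th column of $S_0$. The stated bounds hold because $U,W$ are smooth
and independent of $\eps$, the set $\Torus\times\overline\cO$ is compact, and
$\sigma^2\le\bar\sigma\sigma$.
\end{proof}

\section{Stochastic Regulation and the Periodic Response}\label{sec:main}

We prove the estimates for every time lying between the exits from two fixed
sublevels of $V$. We then check that the exit time used in \cite{GWCD} is such
a time.

\subsection{Regulation on fixed sublevels}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:plant} and~\ref{ass:certificate} hold. Given
$\bar\sigma>0$ and $r_0<r<R<R_0$, put $R'=(r+R)/2$ and $\lambda=c_3/(2c_2)$.
There are positive constants $\omega_\cK,C,M,\eta,C_0$ such that the following
statements hold for all $\omega\ge\omega_\cK$.

(a) There is exactly one periodic response $z_\omega^\circ$ with values in
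$\cS_{R_0}^<$, and
$\sup_\theta|z_\omega^\circ(\theta)-z^\star|\le C\omega^{-1/2}$.

(b) Let $z_0\in\cK$, $\theta_0\in\Torus$, and $0\le\sigma\le\bar\sigma$, and
let $\tau$ be any random time with $\tau_{R'}\le\tau\le\tau_{R_0}$. For all
$t\ge0$,
\begin{equation}\label{eq:physical}
\begin{split}
 &\E[|Z_t-z^\star|^2\ind_{\{t<\tau\}}]\\
 &\quad\le Ce^{-\lambda t}|z_0-z^\star|^2+C(\sigma^2+\omega^{-1})
\end{split}
\end{equation}
and
\begin{equation}\label{eq:orbital}
\begin{split}
 &\E[|Z_t-z_\omega^\circ(\theta_t)|^2\ind_{\{t<\tau\}}]\\
 &\quad\le Me^{-\lambda t}|z_0-z_\omega^\circ(\theta_0)|^2
   +C\sigma^2(1-e^{-\lambda t}).
\end{split}
\end{equation}
If $\sigma>0$ and $0\le T<\infty$, then
\begin{equation}\label{eq:exit}
 \Prob\{\tau\le T\}\le e^{-\eta(R-r)/\sigma^2}+C_0Te^{-\eta R/\sigma^2}.
\end{equation}
\end{theorem}

\begin{proof}
Translate coordinates so that $z^\star=0$. Then \eqref{eq:V} holds with
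$F=F_T$. By monotonicity in $\tau$, it suffices to prove \eqref{eq:physical}
and \eqref{eq:orbital} for $\tau=\tau_{R_0}$, and \eqref{eq:exit} for
$\tau=\tau_{R'}$. In Steps 1--3 we allow any $z_0\in\cS_{R_0}^<$, and pathwise
bounds involving $Z_t$ refer to $t\le\tau_{R_0}$.

We decrease $\eps$ finitely many times, which determines $\omega_\cK$. In
particular, $\cS_{R_0}$ has positive distance from the complement of $\cO$, so
points shown to be within $C\eps$ of $\cS_{R_0}$ belong to $\cO$. On that set,
$V$, $F_T$, and $DF_T$ are Lipschitz.

\emph{Step 1: Distance to the optimum.}
Let $y_t=\Theta(\theta_t,Z_t)$. Then $|y_t-Z_t|\le C\eps$, so $y_t\in\cO$ and
$|F_T(Z_t)-F_T(y_t)|\le C\eps$. By \eqref{eq:identity}, $y$ satisfies
\eqref{eq:perturbed} with $\nu=C(\eps+\sigma)$. Estimate \eqref{eq:moment},
together with $|Z_t|^2\le2|y_t|^2+C\eps^2$ and
$|y_0|^2\le2|z_0|^2+C\eps^2$, gives \eqref{eq:physical}.

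Apply \eqref{eq:physical} to the noise-free solution $\bar w$ that starts at
$0$ with phase $0$. It gives $|\bar w_t|\le k_0\eps$ before exit, for a
constant $k_0$ that we now fix. For small $\eps$, the closed ball of radius
$k_0\eps$ lies in the open set $\cS_{R_0}^<$. Hence $\bar w$ never exits, and
$|\bar w_t|\le k_0\eps$ for all $t\ge0$.

\emph{Step 2: Distance to a small noise-free solution.}
Let $w$ be any noise-free solution with the same initial phase as $Z$ and with
$|w_t|\le k_0\eps$ for all $t\ge0$. Now put
\[
 e_t=Z_t-w_t,\qquad y_t=\Theta(\theta_t,Z_t)-\Theta(\theta_t,w_t).
\]
The Lipschitz bound on $P_\eps$ gives $|y_t-e_t|\le C\eps|e_t|$. Since $e_t$
is bounded, it follows for small $\eps$ that
\begin{equation}\label{eq:close}
 \tfrac12|e_t|\le|y_t|\le\tfrac32|e_t|,\qquad|y_t-Z_t|\le C\eps.
\end{equation}
In particular, $y_t\in\cO$. Subtract \eqref{eq:identity} for $w$, in which
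$\iota$ and $\Xi$ vanish, from \eqref{eq:identity} for $Z$. Omitting time
indices, we obtain $\dd y=[F_T(y)+\delta]\dd t+\Xi\,\dd B$, where
\[
\begin{split}
 \delta={}&[F_T(Z)-F_T(w)-F_T(e)]+[F_T(e)-F_T(y)]\\
 &+\eps[N_\eps(\theta,Z)-N_\eps(\theta,w)]+\iota.
\end{split}
\]
Because $F_T(0)=0$, the first bracket equals
\begin{equation}\label{eq:additive}
 \int_0^1[DF_T(e+sw)-DF_T(sw)]\,w\,\dd s.
\end{equation}
The points $e+sw$ and $sw$ are within $k_0\eps$ of $Z$ and $0$, respectively,
so they lie in $\cO$. The norm of \eqref{eq:additive} is therefore at most
$C|e||w|\le C\eps|e|$. The next two terms of $\delta$ are also at most
$C\eps|e|$, since $F_T$ and $N_\eps$ are Lipschitz. Thus, for a constant
$k_1>0$,
\[
 |\delta_t|\le C\eps|y_t|+k_1\sigma,\qquad\|\Xi_t\|_F\le k_1\sigma.
\]
Once $C\eps\le\gamma$, the process $y$ satisfies \eqref{eq:perturbed} with
$\nu=k_1\sigma$. By \eqref{eq:moment} and \eqref{eq:close}, with
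$M=9c_2/c_1$,
\begin{equation}\label{eq:pair}
\begin{split}
 &\E[|Z_t-w_t|^2\ind_{\{t<\tau_{R_0}\}}]\\
 &\quad\le Me^{-\lambda t}|z_0-w_0|^2+C\sigma^2(1-e^{-\lambda t}).
\end{split}
\end{equation}

\emph{Step 3: The periodic response.}
Let $p=2\pi/\omega$. The shift $\bar w_{t+p}$ is also a noise-free solution
with initial phase $0$ that never exits. Taking $\sigma=0$,
$Z_t=\bar w_{t+p}$, and $w=\bar w$ in \eqref{eq:pair} gives
\[
 |\bar w_{t+p}-\bar w_t|\le Ce^{-\lambda t/2}.
\]
By summation of a geometric series, the solutions $t\mapsto\bar w_{t+jp}$
converge uniformly on $[0,\infty)$ as $j\to\infty$. The limit is $p$-periodic,
is bounded by $k_0\eps$, and satisfies the integral form of the noise-free
equation. It thus has the form $z_\omega^\circ(\omega t)$ for a periodic
response $z_\omega^\circ$.

The choice $w_t=z_\omega^\circ(\theta_t)$ in \eqref{eq:pair} proves
\eqref{eq:orbital}. If $z^\circ$ is any periodic response in $\cS_{R_0}^<$,
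the same inequality with $\sigma=0$ shows that the periodic function
$z^\circ(\theta_t)-z_\omega^\circ(\theta_t)$ tends to zero. It is therefore
identically zero, which proves (a).

\emph{Step 4: Exit probability.}
Let $z_0\in\cK$ and $\sigma>0$, and keep the process $y$ of Step~2 with
$w_t=z_\omega^\circ(\theta_t)$. By \eqref{eq:close},
$|V(y_t)-V(Z_t)|\le(r-r_0)/2$ for small $\eps$. Hence
\[
 V(y_0)\le\frac{r+r_0}{2},\qquad V(y_{\tau_{R'}})\ge\frac{R+r_0}{2},
\]
the second inequality holding on $\{\tau_{R'}<\infty\}$. Put
$\eta=\beta/(2k_1^2)$. Estimate \eqref{eq:exponential}, stopped at
$\tau_{R'}$, gives
\[
 e^{\eta(R+r_0)/\sigma^2}\,\Prob\{\tau_{R'}\le T\}
 \le e^{\eta(r+r_0)/\sigma^2}+C_0T,
\]
and \eqref{eq:exit} follows.
\end{proof}

\begin{remark}
Step~2 does not require incremental stability of $F_T$ on the certified region.
Identity \eqref{eq:additive} shows that $F_T(Z)-F_T(w)$ differs from
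$F_T(Z-w)$ by $O(|w||Z-w|)$. The equilibrium certificate therefore controls
the difference as soon as one of the two solutions is small.
\end{remark}

\subsection{Phase-dependent sublevels}

The statement in \cite{GWCD} expresses the response and the exit time through
a map
\[
 \Gamma_\eps(\theta,\zeta)
 =\zeta+\eps U_1(\theta,\zeta)+\eps^2U_2(\theta,\zeta).
\]
Here $U_1,U_2$ are smooth, independent of $\eps$, and compactly supported in
$\Torus\times\R^{n+m}$. What follows holds for any such pair, so their
formulas are not needed. The function $\chi_\eps$ is specified there as the
periodic solution, in a fixed sufficiently small ball about $0$, of the
noise-free equation written in the variable $\zeta-z^\star$. In other words,
\begin{equation}\label{eq:their-response}
 \theta\mapsto\Gamma_\eps(\theta,z^\star+\chi_\eps(\theta))
\end{equation}
is a periodic response. The exit time is
\[
\begin{aligned}
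 \tau_R^\omega&=\inf\{t\ge0:Z_t\notin\mathcal D_R^\omega(\theta_t)\},\\
 \mathcal D_R^\omega(\theta)
 &=\{\Gamma_\eps(\theta,y+\chi_\eps(\theta)):y\in\cS_R^<\}.
\end{aligned}
\]

\begin{corollary}\label{cor:original}
Under the hypotheses of Theorem~\ref{thm:main}, and after increasing
$\omega_\cK$, the function $\chi_\eps$ exists and is unique, the response
\eqref{eq:their-response} equals $z_\omega^\circ$, and
\eqref{eq:physical}--\eqref{eq:exit} hold with $\tau=\tau_R^\omega$.
\end{corollary}

\begin{proof}
For small $\eps$, $\Gamma_\eps(\theta,\cdot)$ is the identity plus a smooth
contraction of size at most $C\eps$, and hence is a diffeomorphism of
$\R^{n+m}$. It maps a fixed small ball about $z^\star$ into $\cS_{R_0}^<$. By
Theorem~\ref{thm:main}(a), the only possible $\chi_\eps$ is the one for which
\eqref{eq:their-response} equals $z_\omega^\circ$. This function satisfies
$|\chi_\eps|\le C\eps$, so it does lie in the prescribed ball.

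The bijection $y\mapsto\Gamma_\eps(\theta,y+\chi_\eps(\theta))$ and its
inverse thus move each point by at most $C\eps$. For small $\eps$, such a move
takes a point of $\cS_{R_0}$ into $\cO$ and changes $V$ by less than
$\min\{R-R',R_0-R\}$. Therefore
\[
 \cS_{R'}^<\subset\mathcal D_R^\omega(\theta)\subset\cS_{R_0}^<
 \qquad\text{for all }\theta\in\Torus.
\]
Hence $\tau_{R'}\le\tau_R^\omega\le\tau_{R_0}$, and
Theorem~\ref{thm:main}(b) applies.
\end{proof}

By Remark~\ref{rem:hypotheses}, Corollary~\ref{cor:original} gives
\cite[Theorem~1]{GWCD} in full, with the same response, exit time, and rate
$\lambda$. The constants are uniform in $\omega\ge\omega_\cK$, $z_0\in\cK$,
$\theta_0\in\Torus$, $0\le\sigma\le\bar\sigma$, and time.

\section{Conclusion}\label{sec:conclusion}

The regional regulation theorem of \cite{GWCD} was derived from one corrector
identity and one perturbation estimate. Applied to a single trajectory, the
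estimate bounds the distance to the optimum and supplies a small noise-free
solution. Applied to a difference of trajectories, it yields the periodic
response, the bound about that response, and the exit probability. No normal
form, spectral argument, or phase-dependent Lyapunov function is constructed,
and a coordinate map is inverted only to match the wording of the original
statement. The capture and time-uniform approximation results of \cite{GWCD}
are separate statements and were not treated here.

\end{document}
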